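\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,url}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{rmk}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\eqdef}{\stackrel{\mbox{\upshape\tiny def.}}{=}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{A First-Moment Proof of Uniform Recovery for\\
Closed-Form Lipschitz Regression on Metric Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hong, Ghoukasian, and Kratsios recently proved that a Lipschitz function on a
compact metric space is recovered uniformly from noisy samples by averaging
the labels locally and taking the midpoint of the McShane--Whitney envelopes.
We give a short, self-contained proof of their theorem, with the same
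estimator, hypotheses, and sample sizes. An identity between three real
numbers splits the error into a label error and a distance. One non-negative
random variable controls both, and its mean is bounded by multiplying scalar
expectations. The proof needs no tensorization of the log-Sobolev inequality,
no concentration of measure on product spaces, and no auxiliary estimator.
It also covers the estimator without sample splitting and yields the rate
$(\log N/N)^{1/(s+2)}$, where $s$ is the volume-growth exponent of the design.
\end{abstract}

\section{Introduction}
\label{s:Intro}

In Lipschitz regression, a $1$-Lipschitz function $f$ on a metric space
$(X,\rho)$ has to be reconstructed from the observations
\begin{equation}
\label{eq:model}
    Y_n=f(X_n)+\varepsilon_n,\qquad n=1,\dots,N,
\end{equation}
taken at random locations $X_n$ and corrupted by centred noise
$\varepsilon_n$. Hong, Ghoukasian, and Kratsios~\cite{HGK} proposed an
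estimator which is given by an explicit formula, is itself $1$-Lipschitz, and
is computed exactly by a sparse \texttt{ReLU} network when $X$ is a cube with
the $\ell^1$ metric. Their main result~\cite[Theorem~3.2]{HGK} bounds its
uniform error with high probability. This note simplifies the proof of that
result.

\subsection{Main Contributions}
\label{s:Intro__ss:Main}

\paragraph{The Formula}
The estimator of~\cite{HGK} depends on a split $N=N_0+N_1$, a bandwidth
$\beta>0$, and an integer $q\ge1$. The first $N_0$ locations serve as
reference points. For $1\le i\le N_1$ and $1\le k\le N_0$, let
\begin{equation}
\label{eq:weights}
\begin{gathered}
    H_{ik}\eqdef\one_{\{\rho(X_{N_0+i},X_k)\le\beta\}},
    \qquad
    S_k\eqdef\sum_{i}H_{ik},
    \\
    G_{ik}\eqdef\frac1q\,\one_{\{S_k\ge q\}}\,H_{ik}\,
        \one_{\{H_{1k}+\dots+H_{ik}\le q\}},
    \qquad
    V_k\eqdef\sum_{i}G_{ik}Y_{N_0+i}.
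\end{gathered}
\end{equation}
Thus $V_k$ averages the labels of the first $q$ neighbours of $X_k$ in the
second block, and it vanishes if there are fewer than $q$ of them. The
estimator is
\begin{equation}
\label{eq:formula}
    \hat f\eqdef\frac{U+W}{2},
    \qquad
    U(x)\eqdef\min_k\{V_k+\rho(x,X_k)\},
    \qquad
    W(x)\eqdef\max_k\{V_k-\rho(x,X_k)\}.
\end{equation}
It is denoted by $\hat f^{(\beta,q,1)}_{\mathbb D_N}$ in~\cite{HGK}.

\paragraph{The Argument}
Theorem~\ref{thrm:main} below contains \cite[Theorem~3.2]{HGK} as the case
$q=\lceil\varepsilon^{-2}\rceil$. Its proof rests on two observations.

First, any real numbers $u,w,y$, in any order, satisfy
\begin{equation}
\label{eq:identity}
    \Big|\frac{u+w}{2}-y\Big|=\max\{w-y,\;y-u\}+\frac{u-w}{2},
\end{equation}
as one sees by moving the last term inside the maximum. For
$(u,w,y)=(U(x),W(x),f(x))$, the first term on the right is at most the largest
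label error. The second is at most the distance from $x$ to the reference
points.

Second, $\sum_iG_{ik}^2\le1/q$ holds for \emph{every} configuration of the
locations, including those in which $X_k$ has too few neighbours. This alone
controls the averaged noise, so we never need to know which observations were
selected or whether the selection succeeded. All the ways in which the
estimator can fail can then be charged to one random variable $Z$, defined
in~\eqref{eq:Z}. The theorem follows from two facts: $\E Z\le\delta$, and the
estimator is accurate whenever $Z<1$.

\subsection{Secondary Contributions: By-products of the Proof}
\label{s:Intro__ss:Secondary}

The variable $Z$ does not involve $f$, so one event serves all $1$-Lipschitz
targets. The argument also applies to the all-sample averaging used in the
experiments of~\cite{HGK}, which their theorem does not cover
(Corollary~\ref{cor:allsample}). Finally, leaving $q$ free improves their rate
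$N^{-1/(s+2)}\sqrt{\log N}$ to $(\log N/N)^{1/(s+2)}$
(Corollary~\ref{cor:rate}).

\subsection{Related Research}
\label{s:Intro__ss:Related}

\paragraph{The Original Proof}
To our knowledge, the only earlier proof of the theorem is the one
in~\cite[Appendix~B]{HGK}, which goes through their Theorem~B.14.
Table~\ref{tab:comparison} lists the steps of that proof and what replaces
them here.

\begin{table}[ht]
\centering
\small
\begin{tabular}{@{}p{0.53\textwidth}p{0.41\textwidth}@{}}
\toprule
\textbf{Step in~\cite{HGK}} & \textbf{In this note}\\
\midrule
Approximation by a noiseless interpolant (Lemma~B.4), followed by a
perturbation of its labels
& The identity~\eqref{eq:identity}\\ \addlinespace
A coupon-collector lemma (Lemma~B.3) and a separate binomial tail bound
& The product bound~\eqref{eq:product}, used twice\\ \addlinespace
Measurability of the selected indices, and the conditional law of the selected
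noise vector on an occupancy event
& Not needed\\ \addlinespace
Tensorization of the log-Sobolev inequality
& Not needed\\ \addlinespace
Herbst's concentration theorem on $\mathbb R^q$, quoted
& Herbst's computation on $\mathbb R$, proved in Lemma~\ref{lem:Herbst}\\
\addlinespace
Identification of the averaging algorithm with the matrix formula (Lemma~B.17)
& We work with the matrix throughout\\
\bottomrule
\end{tabular}
\caption{The two proofs compared.}
\label{tab:comparison}
\end{table}

We keep from~\cite{HGK} the three sources of failure (gaps between reference
points, missing neighbours, and noise), the cover at scale $\varepsilon/8$,
and the base $2$ in the occupancy estimate. The inequality in our
Lemma~\ref{lem:midpoint} is a pointwise form of their Lemma~B.13, which they
obtain from four envelope bounds.

\paragraph{Lipschitz Envelopes}
The envelopes in~\eqref{eq:formula} go back to McShane~\cite{McShane} and
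Whitney~\cite{Whitney}. For exact data their midpoint is the central algorithm
of optimal recovery; see~\cite{Sukharev,Beliakov} and
\cite[Section~9.2.2]{PetersenZech}. Identity~\eqref{eq:identity} is the
elementary fact behind that optimality, written so as to allow the envelopes
to cross. The midpoint is used for classification in~\cite{LuxburgBousquet},
and its convergence under bounded noise is studied in~\cite{Huang}.

\paragraph{Local Averaging}
The closest statistical antecedent we know is the denoised nearest-neighbour
rule of Xue and Kpotufe~\cite[Proposition~2]{XueKpotufe}, whose error also
splits into a label error and a distance to a subsample. Sup-norm bounds for
local averages with sub-Gaussian noise appear in~\cite{Jiang,Bettinger}, and
treating the noise as a sub-Gaussian sum given the design, as we do, is
standard in that literature. These works concern other estimators on Euclidean
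domains and obtain uniformity by Vapnik--Chervonenkis-type counting.

\paragraph{Exponential Moments}
None of our probabilistic tools is new. The terms of $Z$ are exponential
majorants in the manner of Chernoff~\cite{Chernoff}, and adding such majorants
into one quantity is familiar from Raghavan's pessimistic
estimators~\cite{Raghavan}. Lemma~\ref{lem:Herbst} is due to Herbst;
see~\cite[Section~2.3]{Ledoux}. We include its proof, so no result from the
references is assumed.

\subsection*{Organization of Paper}
Section~\ref{s:Prelims} fixes notation, Section~\ref{s:Main} states the
theorem and its corollaries, and Section~\ref{s:Conclusion} sums up. The whole
proof of the theorem is in Appendices~\ref{s:Step1}--\ref{s:Step3}. The
corollaries are proved in Appendix~\ref{s:ProofsCor}.

\section{Preliminaries}
\label{s:Prelims}

\subsection{Notation}
We write $B(x,r)$ for the ball of centre $x\in X$ and radius $r$. Balls may be
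taken all open or all closed; the proofs are valid in both cases. The least
number of balls of radius $r$ covering $X$ is $\mathcal N(X,\rho,r)$, and
$\|h\|_\infty\eqdef\sup_{x\in X}|h(x)|$. For $g:\mathbb R\to\mathbb R$ and a
probability measure $\nu$ on $\mathbb R$, put
\[
    |\nabla g|(y)\eqdef\limsup_{z\to y}\frac{|g(z)-g(y)|}{|z-y|},
    \qquad
    \operatorname{Ent}_\nu(g^2)\eqdef
    \int g^2\log g^2\,d\nu-\int g^2\,d\nu\,\log\int g^2\,d\nu .
\]

\subsection{The Averaging Matrix}
By~\eqref{eq:weights}, the $k$-th column of $G$ is zero when $S_k<q$.
Otherwise it has exactly $q$ non-zero entries, each equal to $1/q$. We use
only the following consequences.
\begin{enumerate}
    \item[(G1)] $G$ is a Borel function of $X_1,\dots,X_N$, and
    $\sum_iG_{ik}^2\le1/q$ for every $k$.
    \item[(G2)] If $S_k\ge q$, then $(G_{ik})_i$ is a probability vector
    supported on $\{i:H_{ik}=1\}$.
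\end{enumerate}

\section{Reconstruction Guarantees}
\label{s:Main}

The hypotheses are those of~\cite[Assumption~3.1]{HGK}.

\begin{assumption}[Design and Noise]
\label{assumption:main}
The space $(X,\rho)$ is compact, and the pairs $(X_n,\varepsilon_n)$ are
i.i.d., with Borel marginal laws $\mu_X$ and $\nu$. For some constants
$a,s,C>0$:
\begin{enumerate}
    \item[(i)] $\mu_X(B(x,r))\ge ar^s$ whenever $x\in X$ and
    $0<r\le\operatorname{diam}(X)$;
    \item[(ii)] $\nu$ has a finite first moment and mean zero, and
    \begin{equation}
    \label{eq:LSI}
        \operatorname{Ent}_\nu(g^2)\le C\int|\nabla g|^2\,d\nu
    \end{equation}
    whenever $g$ is locally Lipschitz and both sides are finite;
    \item[(iii)] $X_n$ and $\varepsilon_n$ are independent.
\end{enumerate}
\end{assumption}

\begin{theorem}[Uniform Recovery]
\label{thrm:main}
Under Assumption~\ref{assumption:main}, let $\varepsilon,\delta\in(0,1)$ with
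$\beta\eqdef\varepsilon/2\le\operatorname{diam}(X)$. Let $q,N_0,N_1$ be
positive integers, write $\ell\eqdef\log(4N_0/\delta)$, and suppose that
\begin{equation}
\label{eq:samples}
    N_0\ge\frac{1}{a(\varepsilon/8)^s}
        \log\Big(\frac{4\,\mathcal N(X,\rho,\varepsilon/8)}{\delta}\Big),
    \qquad
    N_1\ge\frac{\max\{2q,\,8\ell\}}{a(\varepsilon/2)^s}.
\end{equation}
Then the estimator~\eqref{eq:formula} has the following properties.
\begin{enumerate}
    \item[(i)] It is $1$-Lipschitz, whatever the data.
    \item[(ii)] There is an event of probability at least $1-\delta$ on which,
    for every $1$-Lipschitz target $f:X\to\mathbb R$ in~\eqref{eq:model},
    \begin{equation}
    \label{eq:bound}
        \|\hat f-f\|_\infty\le\frac{3\varepsilon}{4}+\sqrt{\frac{C\ell}{q}} .
    \end{equation}
\end{enumerate}
In particular, for $q=\lceil\varepsilon^{-2}\rceil$ and every $1$-Lipschitz $f$,
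\begin{equation}
\label{eq:HGK}
    \mathbb P\Big(\|\hat f-f\|_\infty\le
    \varepsilon\big(1+\sqrt{C\log(4N_0/\delta)}\,\big)\Big)\ge1-\delta .
\end{equation}
\end{theorem}

Part~(i) together with~\eqref{eq:HGK} is exactly \cite[Theorem~3.2]{HGK}.

\subsection{Discussion and Implications}

\begin{rmk}[Sub-Gaussian Noise Suffices]
\upshape
Parts (ii) and (iii) of Assumption~\ref{assumption:main} enter the proof only
through the bound $\E[e^{\lambda\varepsilon_n}\mid X_n]\le e^{C\lambda^2/4}$,
$\lambda\in\mathbb R$. They may be replaced by it, which admits discrete and
heteroscedastic noise.
\end{rmk}

\subsubsection{Removing the Sample Split}
The \emph{all-sample estimator} is~\eqref{eq:formula} with all $N$ locations
as reference points, and with $V_k$ the mean of all labels $Y_i$ such that
$\rho(X_i,X_k)\le\beta$.

\begin{cor}[All-Sample Recovery]
\label{cor:allsample}
Theorem~\ref{thrm:main} holds for the all-sample estimator on $N$
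observations, with both $N_0$ and $N_1$ replaced by $N$ in its statement.
\end{cor}

Here $q$ is a parameter of the analysis only. The slope and the bandwidth
remain fixed in advance; the data-driven choices made in the experiments
of~\cite{HGK} are not covered.

\subsubsection{The Logarithm in the Rate}
Averaging slightly more labels balances the two terms of~\eqref{eq:bound}.

\begin{cor}[Rate of Recovery]
\label{cor:rate}
Under Assumption~\ref{assumption:main}, let $\delta\in(0,1)$ and $N_0=N_1=n$,
and set
\[
    \ell=\log\frac{4n}{\delta},\qquad
    \varepsilon=\Big(\frac{8\cdot16^s\,\ell}{a\,n}\Big)^{1/(s+2)},\qquad
    \beta=\frac\varepsilon2,\qquad
    q=\lceil\ell\varepsilon^{-2}\rceil .
\]
If $\varepsilon<1$ and $\beta\le\operatorname{diam}(X)$, then, with
probability at least $1-\delta$, we have
$\|\hat f-f\|_\infty\le(\tfrac34+\sqrt C)\,\varepsilon$ for every
$1$-Lipschitz $f$.
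\end{cor}

For the uniform design on $[0,1]^d$ with Gaussian noise, $s=d$ and this is the
minimax sup-norm order $(\log N/N)^{1/(d+2)}$ of Stone~\cite{Stone}. In
Euclidean spaces the same order is known for other local averaging
rules~\cite{XueKpotufe,Bettinger}.

\section{Conclusion}
\label{s:Conclusion}
The recovery theorem of~\cite{HGK} follows from an identity for midpoints, a
scalar exponential moment, and one application of Markov's inequality. The
averaging rule enters only through (G1) and (G2), which is why the same proof
handles the split-sample and all-sample estimators. The network realizations
and optimality theorems of~\cite{HGK} are separate results and have not been
revisited here.

\appendix
\section{Proofs}
\label{s:Proofs}

\subsection{Step 1: The Midpoint}
\label{s:Step1}

\begin{lem}[Error of the Midpoint]
\label{lem:midpoint}
For any points $X_k\in X$ and values $V_k\in\mathbb R$, the function $\hat f$
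in~\eqref{eq:formula} is $1$-Lipschitz. If $f$ is $1$-Lipschitz and $x\in X$,
then
\[
    |\hat f(x)-f(x)|\le\max_k|V_k-f(X_k)|+\min_k\rho(x,X_k).
\]
\end{lem}

\begin{proof}
Finite minima, maxima, and averages of $1$-Lipschitz functions are
$1$-Lipschitz, which gives the first claim. By~\eqref{eq:identity},
\[
    |\hat f(x)-f(x)|
    =\max_k\big\{|V_k-f(x)|-\rho(x,X_k)\big\}+\frac{U(x)-W(x)}{2}.
\]
The expression in braces is at most $|V_k-f(X_k)|$ because $f$ is
$1$-Lipschitz. Using the same index $k$ in $U$ and in $W$ gives
$U(x)-W(x)\le2\rho(x,X_k)$ for every $k$.
\end{proof}

\subsection{Step 2: One Noise Variable}
\label{s:Step2}

\begin{lem}[Herbst]
\label{lem:Herbst}
Assumption~\ref{assumption:main}(ii) implies
$\E e^{\lambda\varepsilon_1}\le e^{C\lambda^2/4}$ for all $\lambda\in\mathbb R$.
\end{lem}

\begin{proof}
Let $h:\mathbb R\to\mathbb R$ be bounded and $1$-Lipschitz, and consider the
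smooth function $\psi(\lambda)\eqdef\log\int e^{\lambda h}\,d\nu$. For
$\lambda>0$, the function $g=e^{\lambda h/2}$ is bounded and Lipschitz, with
$|\nabla g|\le\lambda g/2$. Hence~\eqref{eq:LSI} gives
\[
    \frac{d}{d\lambda}\,\frac{\psi(\lambda)}{\lambda}
    =\frac{\operatorname{Ent}_\nu(g^2)}{\lambda^2\int g^2\,d\nu}\le\frac C4 .
\]
Since $\psi(\lambda)/\lambda\to\int h\,d\nu$ as $\lambda\downarrow0$, we get
$\psi(\lambda)\le\lambda\int h\,d\nu+C\lambda^2/4$. Now take
$h(y)=\pm\max\{-R,\min\{y,R\}\}$ and let $R\to\infty$. Then $\int h\,d\nu\to0$
by dominated convergence, and Fatou's lemma gives
$\E e^{\pm\lambda\varepsilon_1}\le e^{C\lambda^2/4}$.
\end{proof}

\subsection{Step 3: The First Moment}
\label{s:Step3}

\begin{proof}[Proof of Theorem~\ref{thrm:main}]
Part~(i) is contained in Lemma~\ref{lem:midpoint}. For~(ii), cover $X$ by
balls $B_1,\dots,B_M$ of radius $\varepsilon/8$, where
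$M=\mathcal N(X,\rho,\varepsilon/8)$. Put $t\eqdef\sqrt{C\ell/q}$,
$\lambda\eqdef2qt/C$, and $\xi_k\eqdef\sum_iG_{ik}\varepsilon_{N_0+i}$, and
define
\begin{equation}
\label{eq:Z}
    Z\eqdef\sum_{m=1}^M\prod_{k=1}^{N_0}\one_{\{X_k\notin B_m\}}
    +\sum_{k=1}^{N_0}
    \Big(2^{\,q-S_k}+e^{\lambda(\xi_k-t)}+e^{\lambda(-\xi_k-t)}\Big).
\end{equation}

\emph{If $Z<1$, then~\eqref{eq:bound} holds.}
Every term of $Z$ is then less than $1$. So each $B_m$ contains a reference
point, whence $\min_k\rho(x,X_k)\le\varepsilon/4$ for all $x$. Also $S_k>q$
and $|\xi_k|<t$ for all $k$. By (G2), for any $1$-Lipschitz $f$,
\[
    |V_k-f(X_k)|\le\sum_iG_{ik}\,|f(X_{N_0+i})-f(X_k)|+|\xi_k|
    \le\frac\varepsilon2+t,
\]
and Lemma~\ref{lem:midpoint} yields~\eqref{eq:bound}.

\smallskip
\emph{The mean of $Z$ is at most $\delta$.}
For a Borel function $u:X\to[0,1]$ and a set $I$ of indices, independence gives
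\begin{equation}
\label{eq:product}
    \E\prod_{n\in I}\big(1-u(X_n)\big)
    =\Big(1-\int u\,d\mu_X\Big)^{|I|}
    \le\exp\Big(-|I|\int u\,d\mu_X\Big).
\end{equation}
With $u=\one_{B_m}$, this bounds the mean of the first sum in~\eqref{eq:Z} by
$Me^{-N_0a(\varepsilon/8)^s}\le\delta/4$. Next, condition on $X_k$ and
apply~\eqref{eq:product} to the second block with
$u=\frac12\one_{\{\rho(\cdot,X_k)\le\beta\}}$. The product is then $2^{-S_k}$,
so
\begin{equation}
\label{eq:occupancy}
    \E\,2^{\,q-S_k}\le2^q\,e^{-N_1a\beta^s/2}\le e^{-\ell},
\end{equation}
because $\log2\le\frac34$ and~\eqref{eq:samples} give
$q\log2+\ell\le(\frac38+\frac18)N_1a\beta^s$. Finally, conditioning on all the
locations fixes $G$ and leaves the noises i.i.d.\ with law $\nu$. By
Lemma~\ref{lem:Herbst} and (G1),
\[
    \E\big[e^{\lambda(\pm\xi_k-t)}\mid X_1,\dots,X_N\big]
    \le e^{-\lambda t}\prod_ie^{C\lambda^2G_{ik}^2/4}
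    \le e^{-\lambda t+C\lambda^2/(4q)}=e^{-\ell}.
\]
Adding up, $\E Z\le\delta/4+3N_0e^{-\ell}=\delta$.

\smallskip
Markov's inequality now gives $\mathbb P(Z<1)\ge1-\delta$, which proves~(ii).
For $q=\lceil\varepsilon^{-2}\rceil$ we have $t\le\varepsilon\sqrt{C\ell}$,
and~\eqref{eq:HGK} follows. The event in~\eqref{eq:HGK} is measurable since,
by continuity, the supremum may be taken over a countable dense subset of $X$.
\end{proof}

\subsection{Proofs of the Corollaries}
\label{s:ProofsCor}

\begin{proof}[Proof of Corollary~\ref{cor:allsample}]
For $1\le i,k\le N$, redefine
\[
    H_{ik}=\one_{\{\rho(X_i,X_k)\le\beta\}},\quad
    S_k=\sum_iH_{ik},\quad
    G_{ik}=\one_{\{S_k\ge q\}}\frac{H_{ik}}{S_k},\quad
    \xi_k=\sum_iG_{ik}\varepsilon_i .
\]
Then (G1) and (G2) hold, and $V_k=\sum_iG_{ik}Y_i$ whenever $S_k\ge q$, in
particular when $Z<1$. Step~3 used the disjointness of the blocks only for the
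first inequality in~\eqref{eq:occupancy}. To recover it, let
$p=\mu_X\{x:\rho(x,X_k)\le\beta\}\in[a\beta^s,1]$. Since $H_{kk}=1$,
\[
    \E[2^{-S_k}\mid X_k]=\tfrac12(1-p/2)^{N-1}\le(1-p/2)^N\le e^{-Na\beta^s/2}.
\]
The rest of Step~3 applies with both blocks equal to the whole sample.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
Let $p=a(\varepsilon/16)^s$. Since $\ell>1$ and $\varepsilon<1$,
\[
    np=8\ell\varepsilon^{-2}\ge\max\{2q,8\ell\}\ge1,
\]
which implies the second condition in~\eqref{eq:samples}. A family of disjoint
balls of radius $\varepsilon/16$ has at most $1/p\le n$ members, and doubling
the radii in a maximal such family gives a cover of $X$. Therefore
$\log(4\mathcal N(X,\rho,\varepsilon/8)/\delta)\le\ell\le np$, which implies
the first condition. Now apply~\eqref{eq:bound} and use
$\ell/q\le\varepsilon^2$.
\end{proof}

\end{document}
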